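# On the Exact Rate of the Hybrid Steepest-Descent Tseng Method for Bilevel Monotone Inclusions with a Lipschitz Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem et al. solve a strongly monotone variational inequality over the zeros of $D+E$ by following a projection and contraction step, or a Tseng step, with a steepest-descent step of weight $\alpha_k$. They prove strong convergence but give no rate. We study problems whose Browder–Tikhonov path is Lipschitz, so that regularization itself has error $O(\alpha_k)$. We assume slowly decreasing weights and inertial displacements of order $\alpha_k^2$. Both methods then have error $O(\sqrt{\alpha_k})$, and this exponent cannot be raised for either of them. Suppose in addition that the $L_2$-Lipschitz operator $D$ is of class $C^{1,\beta}$, the limiting step size is below $1/L_2$, and the relaxation parameters have bounded variation. The exact worst-case exponent of the Tseng method is then $1/(2-2\beta)$ for $\beta\le 1/2$, and $1$ for $\beta\ge 1/2$. The self-adaptive step size cannot replace the bound involving $L_2$: in an example in $\mathbb R^4$ with linear $D$, it accepts an oversized step forever, and the error has exact order $\sqrt{\alpha_k}$. Our examples use zero inertia and zero step size increments, which both algorithms permit.

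**Keywords:** monotone inclusion problem; bilevel variational inequality; Tseng method; hybrid steepest descent; Tikhonov regularization; lower bound

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Given a monotone $L_2$-Lipschitz operator $D:\mathcal H\to\mathcal H$ and a maximal monotone operator $E$, the monotone inclusion problem asks for a point of $S=(D+E)^{-1}(0)$. An $\eta$-strongly monotone, $L_1$-Lipschitz operator $\mathcal F$ selects one such point through the bilevel problem

$$\text{find } p^\star\in S \text{ such that } \langle \mathcal Fp^\star,q-p^\star\rangle\ge0\quad\forall q\in S. \tag{1}$$

Two standard solvers for the lower level are Tseng's method [2] and the projection and contraction method [3,4]. Ofem et al. [1] combined each of them with Yamada's hybrid steepest-descent step [5]. Both of their algorithms take the form

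$$\begin{cases} w_k=p_k+\phi_k(p_k-p_{k-1}),\\ v_k=(I+\lambda_kE)^{-1}(I-\lambda_kD)w_k,\\ e_k=w_k-v_k,\qquad r_k=e_k-\lambda_k(Dw_k-Dv_k),\\ z_k=w_k-m_kr_k,\qquad p_{k+1}=(I-\alpha_k\varrho\mathcal F)z_k.\end{cases}\tag{2}$$

We keep their numbering. **Algorithm 1** (projection and contraction) takes $m_k=(c_1+t_k)\langle e_k,r_k\rangle/\|r_k\|^2$. If $r_k=0$, the value of $m_k$ is irrelevant and we set $m_k=c_1$. **Algorithm 2** (Tseng) takes a prescribed $m_k=\vartheta_k$.

The coefficient $\phi_k$ is chosen freely between $0$ and a cap which ensures $\|w_k-p_k\|\le\epsilon_k$. The step size follows a rule of the type studied by Liu and Yang [6]:

$$\lambda_{k+1}=\min\left\{\frac{(s+s_k)\|w_k-v_k\|}{\|Dw_k-Dv_k\|},\ \lambda_k+q_k\right\},\tag{3}$$

where the quotient is read as $+\infty$ if $Dw_k=Dv_k$. It is proved in [1] that $p_k\to p^\star$, without knowledge of $L_2$.

The natural benchmark for a rate is the Browder–Tikhonov path [7,8], defined by

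$$0\in(D+E)u_\tau+\tau\mathcal Fu_\tau\quad(\tau>0),\qquad u_0=p^\star. \tag{4}$$

Under classical source conditions, $\|u_\tau-p^\star\|=O(\tau)$; see [9,10]. Scheme (2) can be viewed as a discretization of this path with $\tau$ proportional to $\alpha_k$, so one might expect an error of order $\alpha_k$ on such problems.

Existing rate results do not decide this. The residual bound of Sabach and Shtern [11] concerns nonexpansive mappings, and Barros et al. [12] treat Halpern iterations for best approximation under error bounds. Chen [13] interprets anchoring as Tikhonov regularization of the operator. The gap and residual estimates for hierarchical problems in [15–17] concern methods applied to the regularized operator, in the tradition of [14]. In (2), by contrast, $\mathcal F$ acts after a lower-level step that need not be nonexpansive.

In this paper, we show that the expectation is false and determine the loss. We assume that the path (4) is Lipschitz near $\tau=0$, that $\alpha_k$ decreases slowly, and that $\epsilon_k=O(\alpha_k^2)$. With $\lambda=\lim\lambda_k$, the results are as follows. In the last three rows, $\{\vartheta_k\}$ has bounded variation.

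| Method | Operator $D$ | Step size | Best exponent $\kappa$ in $\Vert p_k-p^\star\Vert=O(\alpha_k^\kappa)$ |
|---|---|---|---|
| Algorithm 1 or 2 | Lipschitz | rule (3), with or without $\lambda L_2<1$ | $1/2$ |
| Algorithm 2 | $C^{1,\beta}$, $0<\beta<1/2$ | $\lambda L_2<1$ | $1/(2-2\beta)$ |
| Algorithm 2 | $C^{1,1/2}$ or smoother | $\lambda L_2<1$ | $1$ |
| Algorithm 2 | linear | rule (3) alone | $1/2$ |

The lower bound in the second row holds even when regularization is exact, that is, when $u_\tau=p^\star$ for every $\tau$.

The closest earlier ideas known to us come from other settings. Gorbunov, Loizou and Gidel [18] showed that an extragradient step can be expansive. Bassily et al. [19] showed that small expansions of subgradient steps accumulate at a square-root rate, and Lei and Ying [20] bounded such expansions for Hölder gradients. To our knowledge, neither the dependence of the rate of (2) on the smoothness of $D'$ nor the loss caused by (3) has been observed before.

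Section 2 collects auxiliary facts. Section 3 proves the upper and lower bounds and shows that moving the evaluation of $\mathcal F$ removes the loss. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

We regard $\mathbb C$ as a real Hilbert space and write $N_{\mathcal K}$ for the normal cone of $\mathcal K$. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

**Definition 1.** An operator $D$ is of class $C^{1,\beta}$ on an open set if it is Fréchet differentiable there and $\|D'(p)-D'(q)\|\le C\|p-q\|^\beta$.

**Lemma 1** ([7,8])**.** *If $S\neq\emptyset$, then (4) has a unique solution $u_\tau$ for each $\tau>0$, and $\tau\mapsto u_\tau$ is continuous on $[0,\infty)$.*

**Lemma 2** ([21])**.** *If $E_0$ is continuous and monotone on a nonempty closed convex set $\mathcal K$, then $E_0+N_{\mathcal K}$ is maximal monotone.*

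**Lemma 3.** *Let $\{\alpha_k\}\subset(0,1)$ be nonincreasing, with $\alpha_k\to0$ and $\limsup(\alpha_{k+1}^{-1}-\alpha_k^{-1})<\eta_0$. Let $0\le\beta\le1/2$, and let $d_k,b_k\ge0$ with $\sum b_k<\infty$. Suppose that, for large $k$ and with $0^0=1$,*

$$d_{k+1}\le(1-\eta_0\alpha_k+C\alpha_k^2)\big(d_k^2+C\alpha_k^2d_k^{2\beta}\big)^{1/2}+C\alpha_k(\alpha_k+b_k).\tag{5}$$

*Then $d_k=O(\alpha_k^\kappa)$, where $\kappa=1/(2-2\beta)$.*

**Proof.** Put $X_k=\max\{1,d_k/\alpha_k^\kappa\}$. Since $2\beta\kappa=2\kappa-1$ and $2\beta\le1$, the square root in (5) is at most
$$\alpha_k^\kappa(X_k^2+C\alpha_kX_k)^{1/2}\le\alpha_k^\kappa(X_k+C\alpha_k).$$
For large $k$, we have $(\alpha_k/\alpha_{k+1})^\kappa\le1+B\alpha_k$ with some $B<\eta_0$. Hence
$$d_{k+1}/\alpha_{k+1}^\kappa\le(1-c\alpha_k)X_k+C(\alpha_k+b_k).$$
Thus $X_{k+1}\le\max\{X_k,C/c\}+Cb_k$, and $\{X_k\}$ is bounded. □

**Lemma 4.** *Let $\bar m\in(0,2)$, $\mu_0=(1+|1-\bar m|)/2$, and $0\le\delta\le1-\mu_0$. Suppose that $Y_{k+1}=(1-\bar m+\delta_k)Y_k+\bar m+\delta_k'$ with $|\delta_k|,|\delta_k'|\le\delta$ for $j\le k<N$. Then*
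$$|Y_N-1|\le\mu_0^{N-j}|Y_j-1|+\frac{2\delta}{1-\mu_0}.$$

**Proof.** Iterate the inequality $|Y_{k+1}-1|\le\mu_0|Y_k-1|+2\delta$. □

## 3. Main Results

The first group of assumptions comes from [1]. The second is added to obtain rates.

**Assumption 1.**

- $(A_1)$ The operators $D,E,\mathcal F$ are as in Section 1, $S\ne\emptyset$, and $0<\varrho<2\eta/L_1^2$.
- $(A_2)$ $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $0<\epsilon_k=o(\alpha_k)$.
- $(A_3)$ $\lambda_1>0$, $s\in(0,1)$, $c_1\in(0,2)$, $\vartheta_k\le1$, and $\inf\vartheta_k>0$. The numbers $s_k,t_k,q_k$ are nonnegative, $s_k\to0$, $t_k\to0$, and $\sum q_k<\infty$.

**Assumption 2.**

- $(B_1)$ The path $\tau\mapsto u_\tau$ is Lipschitz on $[0,\tau_0]$ for some $\tau_0>0$.
- $(B_2)$ $\{\alpha_k\}$ is nonincreasing, $\limsup(\alpha_{k+1}^{-1}-\alpha_k^{-1})<\varrho\eta$, and $\epsilon_k=O(\alpha_k^2)$.

**Remark 1.** Sufficient conditions for $(B_1)$ are given in Lemma 6. The conditions on $\alpha_k$ hold for the power weights
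$$\alpha_k=\theta(k+k_0)^{-\gamma}\in(0,1),\qquad\text{where } 0<\gamma<1,\ \text{ or }\ \gamma=1\text{ and }\theta\varrho\eta>1.\tag{6}$$

Under Assumption 1, both algorithms satisfy $p_k\to p^\star$ [1, Theorems 1 and 2]. We also need the following standard facts.

**Lemma 5.** *Under Assumption 1, $\sum|\lambda_{k+1}-\lambda_k|<\infty$ and $\lambda_k\to\lambda>0$. Fix $s'\in(s,1)$. For large $k$, we have $\|e_k-r_k\|\le s'\|e_k\|$, $c\le m_k\le C$, and*
$$\|z_k-p^\star\|^2\le\|w_k-p^\star\|^2-2m_k\langle r_k,v_k-p^\star\rangle-c\|e_k\|^2.\tag{7}$$
*Moreover, $r_k\in\lambda_k(D+E)v_k$, and $w_k,v_k,z_k\to p^\star$.*

**Proof.** By (3), $\lambda_k\ge\min\{\lambda_1,s/L_2\}$, and the positive increments of $\lambda_k$ are summable. This gives the first assertion. The bound on $e_k-r_k$ follows from $\lambda_{k+1}\|Dw_k-Dv_k\|\le(s+s_k)\|e_k\|$.

Consequently, $\langle e_k,r_k\rangle$ and $\|r_k\|^2$ are comparable to $\|e_k\|^2$, which bounds $m_k$. Inequality (7) amounts to
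$$2m_k\langle e_k,r_k\rangle-m_k^2\|r_k\|^2\ge c\|e_k\|^2.$$
For Algorithm 1, the left side equals $(2-c_1-t_k)m_k\langle e_k,r_k\rangle$. For Algorithm 2, it is at least $\vartheta_k(\|e_k\|^2-\|e_k-r_k\|^2)$. The inequality follows in both cases.

The inclusion restates the definition of $v_k$. It makes the inner product in (7) nonnegative, so the last assertion follows from $w_k\to p^\star$. □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithms 1 and 2 satisfy $\|p_k-p^\star\|=O(\sqrt{\alpha_k})$.*

**Proof.** Let $k$ be large. Put $d_k=\|w_k-p^\star\|$ and $u=u_\tau$, where $\tau=\varrho\alpha_k/(m_k\lambda_k)$. By $(B_1)$, $\|u-p^\star\|\le C\alpha_k$. Monotonicity of $D+E$ gives
$$\langle m_kr_k+\varrho\alpha_k\mathcal Fu,\ v_k-u\rangle\ge0.$$
All the sequences involved are bounded, and $\|r_k\|+\|z_k-v_k\|\le C\|e_k\|$. Therefore
$$-m_k\langle r_k,v_k-p^\star\rangle\le\varrho\alpha_k\langle\mathcal Fp^\star,z_k-p^\star\rangle+C\alpha_k(\alpha_k+\|e_k\|).$$
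We also have
$$\|p_{k+1}-p^\star\|^2\le\|z_k-p^\star\|^2-2\varrho\alpha_k\langle\mathcal Fz_k,z_k-p^\star\rangle+C\alpha_k^2.$$
Combine these bounds with (7), the strong monotonicity of $\mathcal F$, and $\|z_k-p^\star\|^2\ge d_k^2-C\|e_k\|$. This yields
$$\begin{aligned}\|p_{k+1}-p^\star\|^2&\le(1-2\varrho\eta\alpha_k)d_k^2-c\|e_k\|^2+C\alpha_k(\alpha_k+\|e_k\|)\\&\le(1-2\varrho\eta\alpha_k)d_k^2+C\alpha_k^2.\end{aligned}$$
Since $\|w_k-p_k\|=O(\alpha_k^2)$, Lemma 3 with $\beta=0$ and $\eta_0=\varrho\eta$ completes the proof. □

**Theorem 2.** *Let Assumptions 1 and 2 hold for Algorithm 2, with $\sum|\vartheta_{k+1}-\vartheta_k|<\infty$ and $\lambda L_2<1$. If $D$ is of class $C^{1,\beta}$ near $p^\star$, where $0<\beta\le1/2$, then*
$$\|p_k-p^\star\|=O\big(\alpha_k^{1/(2-2\beta)}\big).$$
*In particular, the error is $O(\alpha_k)$ if $D$ is of class $C^{1,1/2}$ or smoother.*

**Proof.** Take $k$ so large that $\lambda_kL_2\le L$ for a fixed $L<1$. Then $H_k=I-\lambda_kD$ is a bijection whose inverse is $(1-L)^{-1}$-Lipschitz. We compare the iterates with the points
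$$\hat v_k=u_{\tau_k},\qquad \hat r_k=-\lambda_k\tau_k\mathcal F\hat v_k,\qquad\hat w_k=H_k^{-1}(H_k\hat v_k+\hat r_k),\qquad\hat z_k=\hat w_k-\vartheta_k\hat r_k,$$
where $\tau_k=\varrho\alpha_k/(\vartheta_k\lambda_k)$. Note that $\hat r_k\in\lambda_k(D+E)\hat v_k$, and that $\hat e_k=\hat w_k-\hat v_k$ has norm $O(\alpha_k)$. Put $d_k=\|w_k-\hat w_k\|$ and $b_k=|\lambda_{k+1}-\lambda_k|+|\vartheta_{k+1}-\vartheta_k|$.

**Claim 1:** $\|(I-\alpha_k\varrho\mathcal F)\hat z_k-\hat w_{k+1}\|\le C\alpha_k(\alpha_k+b_k)$.

First,
$$(I-\alpha_k\varrho\mathcal F)\hat z_k-\hat w_k=\varrho\alpha_k(\mathcal F\hat v_k-\mathcal F\hat z_k)=O(\alpha_k^2).$$
By Assumption 2, the increments of $\tau_k$, $\hat v_k$ and $\hat r_k$ are $O(\alpha_k(\alpha_k+b_k))$. The same holds for $\hat w_k$, because
$$H_k\hat w_{k+1}-H_k\hat w_k=H_k\hat v_{k+1}-H_k\hat v_k+\hat r_{k+1}-\hat r_k+(\lambda_{k+1}-\lambda_k)(D\hat w_{k+1}-D\hat v_{k+1}).$$

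**Claim 2:** $\|z_k-\hat z_k\|^2\le d_k^2+C\alpha_k^2d_k^{2\beta}$.

We omit the index $k$ and write $\Delta e=e-\hat e$, and similarly for $r,v,z$. Since $\langle\Delta r,\Delta v\rangle\ge0$ and $\vartheta\le1$,
$$\|\Delta z\|^2\le d^2+\vartheta\big(\|\Delta e-\Delta r\|^2-\|\Delta e\|^2\big).$$
Furthermore,
$$\frac{\Delta e-\Delta r}{\lambda_k}=D(w-\hat e)-D(w-e)+\int_0^1\big[D'(w-t\hat e)-D'(\hat w-t\hat e)\big]\hat e\,dt.$$
Hence $\|\Delta e-\Delta r\|\le L\|\Delta e\|+C\alpha_kd^\beta$. The claim follows from the inequality $(LX+Y)^2-X^2\le Y^2/(1-L^2)$.

Finally, $I-\alpha_k\varrho\mathcal F$ has Lipschitz constant at most $1-\varrho\eta\alpha_k+C\alpha_k^2$. The two claims and $(B_2)$ therefore give (5) with $\eta_0=\varrho\eta$. Apply Lemma 3 and use $\|\hat w_k-p^\star\|=O(\alpha_k)$. □

**Remark 2.** If $\mathcal Fp^\star\neq0$, then the error is never $o(\alpha_k)$ under these assumptions. Indeed, for large $k$, (7) gives
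$$\varrho\alpha_k\|\mathcal Fz_k\|\le\|p_{k+1}-p^\star\|+\|p_k-p^\star\|+\epsilon_k.$$
The exponent $1$ is therefore optimal, however smooth $D$ is.

We turn to the lower bounds. In both of them, the parameters are fixed in advance subject to $(A_2)$, $(A_3)$, $(B_2)$ and
$$\phi_k=q_k=t_k=0,\qquad\vartheta_k=\vartheta,\qquad0<\varrho\eta<2,\qquad a_k:=\varrho\eta\alpha_k<1.\tag{8}$$
The upper-level operator will be $\mathcal F=\eta(I-\bar p)$, so that $p_{k+1}=(1-a_k)z_k+a_k\bar p$. By rescaling $D$ and $E$, we may assume in the proofs that $\lambda_1=1$.

In the first construction, the upper-level step keeps $w_k$ at a distance of order $\alpha_k$ from a subspace containing $v_k$. The two evaluations of $D$ then see different derivatives, and this mismatch drives a slow rotation outward.

**Theorem 3.** *Let $0<\beta<1/2$, and consider Algorithm 1 or Algorithm 2 with parameters as in (6) and (8). There are a problem satisfying $(A_1)$ on a separable Hilbert space and an initial point such that:*

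1. *$E$ is the normal cone of a closed subspace, $D$ is of class $C^{1,\beta}$ on $\mathcal H$, and $\lambda_1L_2\le s$;*
2. *$u_\tau=p^\star$ for every $\tau\ge0$;*
3. *$\min\{\|p_k-p^\star\|,\|v_k-p^\star\|\}\ge c\,\alpha_k^{1/(2-2\beta)}$ for all large $k$.*

**Proof.** Let $\bar m=c_1$ for Algorithm 1 and $\bar m=\vartheta$ for Algorithm 2. We choose a small $\ell\in(0,s/3]$, depending only on $\beta$ and the parameters of the algorithm. We then choose a large $M\ge1$, and finally a large $n_0$. For $n\ge n_0$, put
$$R_n=2^{-n},\qquad\omega_n=\ell^{-2}R_n^{1-\beta}.$$
Let $\mathcal X$ be the space of square-summable complex sequences indexed by $n\ge n_0$. Set
$$\mathcal H=\mathcal X\times\mathcal X\times\mathbb R,\qquad\mathcal K=\mathcal X\times\{0\}\times\{0\},\qquad E=N_{\mathcal K},\qquad\bar p=(0,0,1).$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Put $\psi(\sigma)=\sigma\chi(|\sigma|)$. On $\mathbb C\times\mathbb R$, define
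$$G(x,\sigma)=\big[\ell^{-1}\psi(\sigma)^2\chi(|x|)+M(1-\chi(4|x|))\big]x,\qquad K(x,\sigma)=i\psi(\sigma)\chi(|x|)x.$$
Let $D(x,y,\sigma)=(D^x,D^y,\ell\sigma)$, where
$$\begin{aligned}D^x_n&=i\omega_nx_n-\ell y_n+R_n^{1+2\beta}G(x_n/R_n,\sigma/R_n),\\ D^y_n&=\ell x_n+\ell y_n+R_n^{1+\beta}K(x_n/R_n,\sigma/R_n).\end{aligned}$$
The initial point is $p_1=((R_n)_n,0,1)$. The proof consists of four claims.

**Claim 1:** $D$ is monotone, and assertions 1 and 2 hold.

The maps $G$ and $K$ vanish at the origin and have bounded first and second derivatives. Thus the derivative of the $n$th nonlinear term of $D$ has norm at most $CR_n^\beta$. Between points at distance $d$, it changes by at most $CR_n^\beta\min\{1,d/R_n\}$. These last bounds sum to at most $Cd^\beta$, so $D\in C^{1,\beta}$. The linear part of $D$ has norm at most $2\ell+\omega_{n_0}$. Hence we can take $L_2=3\ell$ when $n_0$ is large.

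For a direction $\dot p=(\dot x,\dot y,\dot\sigma)$, we have $\langle D'(p)\dot p,\dot p\rangle=\ell\dot\sigma^2+\sum_nQ_n$, where
$$Q_n=\langle G_xh+G_\sigma j,h\rangle+\langle K_xh+K_\sigma j,\dot y_n\rangle+\ell|\dot y_n|^2,\qquad h=R_n^\beta\dot x_n,\quad j=R_n^\beta\dot\sigma.$$
The partial derivatives are evaluated at $(x_n/R_n,\sigma/R_n)$.

Suppose that $|x_n|\le4R_n$. Then $\langle G_xh,h\rangle\ge\psi^2|h|^2/\ell$, $|G_\sigma|\le C|\psi|$, $|K_xh|=|\psi h|$, and $|K_\sigma|\le C$. Therefore
$$Q_n\ge\frac{|\psi h|^2}{2\ell}+\frac\ell2|\dot y_n|^2-C|j|\big(|\psi h|+|\dot y_n|\big)\ge-C_0j^2.$$
If $|x_n|>4R_n$, then $\langle G_xh,h\rangle\ge(M-C)|h|^2$, and the other three derivatives are bounded independently of $M$. For large $M$, we again obtain $Q_n\ge-C_0j^2$. The constant $C_0$ does not depend on $n_0$, so $D$ is monotone once $C_0\sum_{n\ge n_0}R_n^{2\beta}\le\ell$.

A point $(x,0,0)$ is a zero of $D+E$ exactly when $D^x=0$, which forces $x=0$. Hence $p^\star=0$. Since $\bar p\perp\mathcal K$, the origin also solves (4) for every $\tau$. This proves the claim.

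By (3), $\lambda_k=1$ for all $k$. Since $\|e_k-r_k\|\le3\ell\|e_k\|$, both algorithms have $m_k=\bar m+O(\ell)$. From here through Claim 3, the constants in $O(\cdot)$ depend only on $\bar m$. The last coordinate of $p_k$ satisfies
$$\sigma_{k+1}=(1-a_k)\big(1-m_k(1-\ell)\big)\sigma_k+a_k.$$
Since $a_k\to0$ and $a_k/a_{k+1}\to1$, Lemma 4 gives
$$Y_k:=\bar m\sigma_k/a_k=1+O(\ell)\quad\text{for large }k.\tag{9}$$

Now fix a large $n$ and write $R=R_n$, $\omega=\omega_n$. From now on, $x_k$ and $y_k$ denote the $n$th entries of the first two components of $p_k$, and $\tilde v_k$ denotes the $n$th entry of the first component of $v_k$. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in $k$. Since $\beta<1/2$, we have $\omega=o(R^\beta)$.

Write the nonlinear terms of $D_n^x(p_k)$, $D_n^x(v_k)$ and $D_n^y(p_k)$ as $g_kx_k$, $\tilde g_k\tilde v_k$ and $i\psi_kx_k$, respectively. The coefficients are real, $g_k$ and $\tilde g_k$ are nonnegative and $o(R^\beta)$, and $|\psi_k|\le5R^\beta$. As $v_k\in\mathcal K$, the nonlinear term of $D^y_n(v_k)$ vanishes. Also, $\tilde g_k=0$ if $|\tilde v_k|\le R$, and $\tilde g_k=MR^{2\beta}$ if $|\tilde v_k|\ge5R/4$.

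Put $\zeta_k=y_k/x_k$ and $\ell_1=1-\ell+\ell^2$. Substitution in (2) gives
$$\begin{aligned}\tilde v_k&=(1-i\omega-g_k+\ell\zeta_k)x_k,\\ x_{k+1}&=(1-a_k)\pi_kx_k,\qquad\pi_k=1-m_k(i\omega+\tilde g_k)(1-i\omega-g_k+\ell\zeta_k),\\ \zeta_{k+1}&=\pi_k^{-1}\big[(1-m_k\ell_1)\zeta_k+m_k(i\psi_k+i\ell\omega+\ell g_k)\big].\end{aligned}\tag{10}$$

**Claim 2:** For all $k$, $\zeta_k=O(R^\beta)$ and $0<|x_k|\le4R$.

For small $\ell$, we have $m_k\le2$ and $|1-m_k\ell_1|\le\mu_0$. Starting from $\zeta_1=0$, induction in (10) gives $|\zeta_k|\le13R^\beta/(1-\mu_0)$, $\pi_k=1+o(1)$, and $\tilde v_k=(1+o(1))x_k$. In particular, $x_k\ne0$. Expanding $|\pi_k|^2$, we find
$$|\pi_k|^2=1+2m_k\ell\omega\operatorname{Im}\zeta_k-(2m_k+o(1))\tilde g_k+O(\omega^2).\tag{11}$$
If $|x_k|\ge2R$, then $\tilde g_k=MR^{2\beta}$. The terms of (11) containing $\omega$ are $o(R^{2\beta})$, so $|\pi_k|\le1$ in this case. Since $|x_1|=R$, the claim follows.

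**Claim 3:** Let $k_1$ be the first index with $a_{k_1}\le\bar mR$. If $k\ge2k_1$, $a_k\ge\omega^2$ and $|x_k|\le R/2$, then
$$|x_{k+1}|\ge\exp\big(a_k/(8\ell)\big)|x_k|.$$

Note that $k_1\to\infty$ as $n\to\infty$. For $k\ge k_1$, (9) gives $0<\sigma_k\le2R$. Together with Claim 2, this yields $\psi_k=R^{\beta-1}\sigma_k$.

The bracket in (10) is $O(R^\beta)$, and $\operatorname{Im}\pi_k=O(\omega)+o(1)\operatorname{Im}\zeta_k$. Taking imaginary parts, we obtain
$$\operatorname{Im}\zeta_{k+1}=(1-m_k\ell_1+o(1))\operatorname{Im}\zeta_k+(m_k+o(1))\psi_k+O(\omega).$$
Put $Z_k=\bar m\ell^2\omega\operatorname{Im}\zeta_k/a_k$, and observe that $\bar m\ell^2\omega\psi_k/a_k=Y_k$. As long as $k\ge k_1$ and $a_k\ge\omega^2$, we therefore have
$$Z_{k+1}=(1-\bar m+O(\ell))Z_k+\bar m+O(\ell).$$
Claim 2 and $a_{k_1}\ge\bar mR/2$ give $Z_{k_1}=O(1)$. By Lemma 4, $Z_k\ge1/2$ for the indices in the claim, provided that $\ell$ is small.

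Finally, $|x_k|\le R/2$ implies $\tilde g_k=0$. Hence (11) gives $|\pi_k|^2\ge1+a_k/(2\ell)-O(a_k)$, which proves the claim for small $\ell$.

**Claim 4:** If $n$ is large and $\omega_n^2\le a_k<\omega_{n-1}^2$, then $|x_k|\ge R/4$.

Put $X_j=\min\{1,4|x_j|/R\}$, so that $X_1=1$. If $|x_j|\le R/2$, then (11) and Claim 2 give $|\pi_j|\ge\exp(-R/\ell^2)$ for small $\ell$. If $|x_j|>R/2$, then $|x_{j+1}|\ge(1-a_j)R/3$. In both cases,
$$X_{j+1}\ge(1-a_j)\exp(-R/\ell^2)X_j.$$
For $2k_1\le j<k$, Claim 3 improves this to $X_{j+1}\ge\min\{1,\exp(a_j/(8\ell))X_j\}$. Using $-\log(1-a_j)\le a_j/(1-a_1)$, we see that $X_k=1$ whenever
$$\frac1{8\ell}\sum_{j=2k_1}^{k-1}a_j\ \ge\ \frac1{1-a_1}\sum_{j<2k_1}a_j+\frac{2k_1R}{\ell^2}.\tag{12}$$

Here $k_1$ has order $R^{-1/\gamma}$, and $k$ has order $R^{-(2-2\beta)/\gamma}$. If $\gamma<1$, the two sides of (12) have orders $k^{1-\gamma}$ and $k_1^{1-\gamma}$, so (12) holds for large $n$. If $\gamma=1$, the last term is bounded, both sums tend to infinity, and their ratio tends to $1-2\beta$. Then (12) holds for large $n$ provided that $8\ell<(1-2\beta)(1-a_1)$. This proves the claim.

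Every large $k$ belongs to the range in Claim 4 for some large $n$, and for this $n$ we have $R_n\ge c\,\alpha_k^{1/(2-2\beta)}$. Since $\|p_k\|\ge|x_k|$ and $\|v_k\|\ge|x_k|/2$, assertion 3 follows. □

**Remark 3.** For Algorithm 2, Theorems 2 and 3 match up to a constant at every large $k$. Letting $\beta\downarrow0$ shows that the exponent in Theorem 1 is optimal for both algorithms, even when $L_2$ is known.

Next, we show that rule (3) cannot replace the condition $\lambda L_2<1$. The rule tests $D$ only along $e_k$. The upper-level step can keep this vector close to the kernel of $D$, hiding an instability in the other directions.

**Theorem 4.** *Consider Algorithm 2 with parameters as in (8), and let $\Lambda>\sqrt{2/\vartheta-1}$. There is a problem in $\mathbb R^4$ satisfying $(A_1)$ and $(B_1)$, with $D$ linear and $\lambda_1\|D\|=\Lambda$, and an initial point such that $\lambda_k=\lambda_1$ for all $k$ and*
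$$\|p_k-p^\star\|\ge c\sqrt{\alpha_k}\quad\text{for all large }k.$$

**Proof.** Put $\Theta=\vartheta-2/(1+\Lambda^2)\in(0,1)$ and $\nu=\Theta/64$. Let $\delta\in(0,1]$ be small, and write $t_+=\max\{t,0\}$. On $\mathbb C\times\mathbb R\times\mathbb R$, with coordinates $(x,\sigma,\xi)$, set
$$D(x,\sigma,\xi)=(i\Lambda x,0,0),\qquad E=E_0+N_{\{\xi\ge0\}},\qquad\bar p=(0,1,0),\qquad p_1=(\delta,1,0),$$
where
$$E_0(x,\sigma,\xi)=\Big(\big(\nu+\tfrac i4-i\Lambda\big)x+\tfrac14(|x|-\delta\sigma_+)_+\tfrac{x}{|x|},\ \ \sigma,\ \ -\nu J^3\Big),\qquad J=\big(\sqrt{|x|}-\xi\big)_+.$$
The term containing $x/|x|$ is zero at $x=0$.

**Claim 1:** Conditions $(A_1)$ and $(B_1)$ hold, and $p^\star=0$.

The map $E_0$ is locally Lipschitz on $\{\xi\ge0\}$, where $J\le\sqrt{|x|}$. At almost every point of this set, the quadratic form of its derivative is at least
$$\nu\big(|\dot x|^2-\tfrac32J|\dot x||\dot\xi|+3J^2\dot\xi^2\big)+\big(1-\tfrac{\delta^2}{16}\big)\dot\sigma^2\ge0.$$
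Thus $E_0$ is monotone there, and $E$ is maximal monotone by Lemma 2. Direct substitution gives $S=\{(0,0,\xi):\xi\ge0\}$, $p^\star=0$, and $u_\tau=(0,\tau\eta/(1+\tau\eta),0)$.

**Claim 2:** For small $\delta$, $\lambda_k=1$ for all $k$, and $|x_k|\ge ca_k$ for large $k$.

First run (2) with the step size frozen at $1$. Superscripts denote components. We have $v_k^\sigma=e_k^\sigma=\sigma_k/2$ and
$$\sigma_{k+1}=(1-a_k)(1-\vartheta/2)\sigma_k+a_k.$$
This positive sequence does not depend on $\delta$, and $\sigma_k/a_k\to2/\vartheta$ by Lemma 4. In the first component,
$$r_k^x=(1-i\Lambda)e_k^x=\big(\mu_k+\tfrac i4\big)v_k^x,\qquad\mu_k=\nu+\frac14\Big(1-\frac{\delta\sigma_k}{2|v_k^x|}\Big)_+.$$
Thus $|e_k^x|\le|r_k^x|\le\frac38|v_k^x|$. It follows that $\frac58|v_k^x|\le|x_k|\le\frac{11}8|v_k^x|$ and $\frac16\le|z_k^x|/|x_k|\le3$. Expanding $z_k^x=x_k-\vartheta r_k^x$ gives
$$|z_k^x|^2-|x_k|^2=\vartheta|v_k^x|^2\big[\Theta(\mu_k^2+\tfrac1{16})-2\mu_k\big].$$

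Put $X_k=|x_k|/(\delta\sigma_k)$, so that $X_1=1$. If $X_k\le1/4$, then $\mu_k=\nu$, and the bracket is at least $\Theta/32$. If $X_k\ge2$, then $1/8\le\mu_k\le17/64$, and the bracket is at most $-1/8$. Moreover,
$$\frac{X_{k+1}}{X_k}=\frac{|z_k^x|}{|x_k|}\cdot\frac{(1-a_k)\sigma_k}{\sigma_{k+1}}.$$
The last factor is positive, is independent of $\delta$, and tends to $1$. Hence, beyond an index independent of $\delta$, $X_k$ increases when $X_k\le1/4$ and decreases when $X_k\ge2$. Consequently, $c\le X_k\le C$ for all $k$, with constants independent of $\delta$.

For small $\delta$ and every $k$, we conclude that
$$\|Dw_k-Dv_k\|=\Lambda|e_k^x|\le|r_k^x|\le|x_k|\le C\delta\sigma_k\le s\sigma_k/2\le s\|e_k\|.$$
So (3) never changes the step size, and the frozen iteration is Algorithm 2. The bound $|x_k|\ge ca_k$ follows from $X_k\ge c$.

**Claim 3:** $\xi_k\ge c\sqrt{a_k}$ for large $k$.

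When $\xi_k\ge0$, the third component of $v_k$ solves
$$v_k^\xi=\xi_k+\nu\big(\sqrt{|v_k^x|}-v_k^\xi\big)_+^3.$$
Hence $z_k^\xi\ge\xi_k$, and $\xi_k>0$ for $k\ge2$. By Claim 2, $\sqrt{|v_k^x|}\ge2c_2\sqrt{a_k}$ for some $c_2>0$ and all large $k$.

Suppose that $\xi_k\le c_2\sqrt{a_k}/2$. If $v_k^\xi\le c_2\sqrt{a_k}$, then $v_k^\xi-\xi_k\ge\nu c_2^3a_k^{3/2}$. Otherwise $v_k^\xi-\xi_k\ge c_2\sqrt{a_k}/2$, which is stronger for large $k$. With $c_3=\vartheta\nu c_2^3$, there is therefore an index $k_2$ such that $a_{k_2}\le1/2$ and
$$\xi_{k+1}\ge(1-a_k)\min\big\{\tfrac12c_2\sqrt{a_k},\ \xi_k+c_3a_k^{3/2}\big\}\qquad(k\ge k_2).$$
Take $c=\min\{c_2/4,\ c_3/2,\ \xi_{k_2}/\sqrt{a_{k_2}}\}$. Then $\xi_k\ge c\sqrt{a_k}$ implies $\xi_{k+1}\ge c\sqrt{a_k}\ge c\sqrt{a_{k+1}}$. Induction proves the claim and the theorem. □

**Remark 4.** For $\vartheta=1$, every $\Lambda>1$ is allowed, so the constant $1$ in the condition $\lambda L_2<1$ is optimal. On the same problem, any initial step below $1/\|D\|$, with $q_k=0$, gives error $O(\alpha_k)$ by Theorem 2.

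Both losses come from the position of $\mathcal F$ in (2). To see this, consider the following variant, which has the same cost per iteration. It is a form of classical iterative regularization [14] (compare [13,15]), and we include it for comparison.

**Algorithm 3.** Keep $w_k$ and rule (3), and compute
$$v_k=(I+\lambda_kE)^{-1}(w_k-\lambda_kDw_k-\varrho\alpha_k\mathcal Fw_k),\qquad p_{k+1}=v_k+\lambda_k(Dw_k-Dv_k).$$

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 3 satisfies $\|p_k-p^\star\|=O(\alpha_k)$.*

**Proof.** Define $e_k$ and $r_k$ as in (2), so that $p_{k+1}=w_k-r_k$. The statements of Lemma 5 about $\lambda_k$ and $e_k-r_k$ use only (3), so they remain valid.

Let $u=u_{\varrho\alpha_k/\lambda_k}$ and $d_k=\|w_k-u\|$. Since $r_k-\varrho\alpha_k\mathcal Fw_k\in\lambda_k(D+E)v_k$,
$$\langle r_k,v_k-u\rangle\ge\varrho\alpha_k\langle\mathcal Fw_k-\mathcal Fu,v_k-u\rangle\ge\varrho\alpha_k\big(\eta d_k^2-L_1d_k\|e_k\|\big).$$
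Therefore, for large $k$,
$$\|p_{k+1}-u\|^2\le d_k^2-(1-s'^2)\|e_k\|^2-2\langle r_k,v_k-u\rangle\le(1-2\varrho\eta\alpha_k+C\alpha_k^2)d_k^2.$$
Between consecutive steps, $u$ moves by at most $C\alpha_k(\alpha_k+|\lambda_{k+1}-\lambda_k|)$. Lemma 3 with $\beta=1/2$ and condition $(B_1)$ complete the proof. □

## 4. Applications

We first identify problems on which $(B_1)$ is automatic.

**Lemma 6.** *Under $(A_1)$, condition $(B_1)$ holds in each of the following cases:*

*(a) $D+E$ is strongly monotone;*

*(b) $D+E$ is a continuous affine map, and $\mathcal Fp^\star$ lies in the range of its linear part;*

*(c) $\mathcal H$ is finite-dimensional, and the graph of $D+E$ is a finite union of convex polyhedra.*

**Proof.** In case (a), if $\mu$ is the modulus, then (4) gives $\mu\|u_{\tau'}-u_\tau\|\le|\tau'-\tau|\,\|\mathcal Fu_\tau\|$.

For the other cases, let $\tau'>0$. Suppose that a monotone linear subspace $V\subset\mathcal H\times\mathcal H$ contains both
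$$(u_{\tau'}-u_\tau,\ \tau\mathcal Fu_\tau-\tau'\mathcal Fu_{\tau'})\quad\text{and}\quad(h,\mathcal Fu_\tau).$$
Adding $\tau'-\tau$ times the second pair to the first gives
$$\langle\mathcal Fu_{\tau'}-\mathcal Fu_\tau,\ u_{\tau'}-u_\tau+(\tau'-\tau)h\rangle\le0.$$
Hence
$$\|u_{\tau'}-u_\tau\|\le(L_1/\eta)\|h\|\,|\tau'-\tau|.\tag{13}$$

In case (b), let $V$ be the graph of the linear part. Apply (13) first with $\tau=0$. Then apply it with $\tau>0$ and the bounded vector $h=(p^\star-u_\tau)/\tau$.

In case (c), Lemma 1 shows that, for small $\tau$, the point $(u_\tau,-\tau\mathcal Fu_\tau)$ lies only in polyhedra that contain $(p^\star,0)$. The direction space $V$ of such a polyhedron is monotone, and its range contains $\mathcal Fu_\tau$ when $\tau>0$. In finite dimensions, we can choose $h$ with $\|h\|\le C\|\mathcal Fu_\tau\|$. By (13), the continuous path is then Lipschitz on each of finitely many relatively closed sets covering some interval $(0,\tau_0]$. It is therefore Lipschitz on $[0,\tau_0]$. □

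### 4.1. Application to the Bilevel Variational Inequality Problem

When $E=N_{\mathcal K}$, problem (1) is the bilevel variational inequality of [1, Section 4.1]. The example of Theorem 3 is of this type. Together with Remarks 2 and 3, this gives the following result.

**Corollary 1.** *The exponents in Theorems 1 and 2, under their respective hypotheses, remain optimal within the class of bilevel variational inequalities.*

### 4.2. Application to the Image Restoration Problem

The model in [1, Section 4.3] minimizes $\frac12\|Wp-f\|^2+\mu\|p\|_1$ over $\mathbb R^n$, where $\mu>0$. Here $Dp=W^*(Wp-f)$ is affine and $E=\mu\,\partial\|\cdot\|_1$, so Lemma 6(c) applies. Theorems 1 and 2 give the following rates, with no source condition or uniqueness assumption.

**Corollary 2.** *For this model, let Assumption 1 and $(B_2)$ hold. Then Algorithms 1 and 2 have error $O(\sqrt{\alpha_k})$. If $\vartheta_k$ is constant and $(\lambda_1+\sum q_k)\|W\|^2<1$, then Algorithm 2 has error $O(\alpha_k)$.*

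## 5. Conclusions

Under Assumption 2, the convergence theorems of [1] can be strengthened to the rate $O(\sqrt{\alpha_k})$, and to no higher power of $\alpha_k$. For the Tseng method with $\lambda L_2<1$ and relaxations of bounded variation, smoothness of class $C^{1,\beta}$ raises the exponent to exactly $1/(2-2\beta)$, until it reaches $1$ at $\beta=1/2$. With the self-adaptive rule alone, even linearity of $D$ does not raise it.

For Algorithm 1 with $D\in C^{1,\beta}$ and $\beta<1/2$, our results only place the best exponent between $1/2$ and $1/(2-2\beta)$. Our examples take $\phi_k=0$, so they do not rule out a better rate under a particular nonzero choice of inertia.

## References

1. Ofem, A.E.; Abuchu, J.A.; Nabwey, H.A.; Ugwunnadi, G.C.; Narain, O.K. On bilevel monotone inclusion and variational inequality problems. *Mathematics* **2023**, *11*, 4643.
2. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
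3. He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **1997**, *35*, 69–76.
4. Zhang, C.; Wang, Y. Proximal algorithm for solving monotone variational inclusion. *Optimization* **2018**, *67*, 1197–1209.
5. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier, 2001; pp. 473–504.
6. Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **2020**, *77*, 491–508.
7. Browder, F.E. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Natl. Acad. Sci. USA* **1966**, *56*, 1080–1086.
8. Combettes, P.L.; Hirstoaga, S.A. Approximating curves for nonexpansive and monotone operators. *J. Convex Anal.* **2006**, *13*, 633–646.
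9. Tautenhahn, U. On the method of Lavrentiev regularization for nonlinear ill-posed problems. *Inverse Probl.* **2002**, *18*, 191–207.
10. Hofmann, B.; Kaltenbacher, B.; Resmerita, E. Lavrentiev's regularization method in Hilbert spaces revisited. *Inverse Probl. Imaging* **2016**, *10*, 741–764.
11. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
12. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.
13. Chen, Z. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905.
14. Bakushinskii, A.B.; Polyak, B.T. On the solution of variational inequalities. *Soviet Math. Dokl.* **1974**, *15*, 1705–1710.
15. Samadi, S.; Yousefian, F. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM J. Optim.* **2025**, *35*, 369–399.
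16. Marques Alves, M.; Chen, K.; Fukuda, E.H. An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640.
17. Boţ, R.I.; Chenchene, E.; Csetnek, E.R.; Hulett, D.A. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
18. Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *Proceedings of AISTATS*, 2022.
19. Bassily, R.; Feldman, V.; Guzmán, C.; Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. In *Proceedings of NeurIPS*, 2020.
20. Lei, Y.; Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *Proceedings of ICML*, 2020.
21. Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **1970**, *149*, 75–88.
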